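\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Dev}{{\rm Dev}}
\newcommand{\Reg}{{\rm Reg}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\begin{document}
\title{Exact Minimax Regret in Zero Sum Games of Two Experts
with Unbounded One-Step Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study V'yugin's zero sum game of two experts with unbounded gains.
We find the least regret per unit of volume that can be guaranteed in all
games of deviation at most $d$. For every $0<d<1$ it is the minimum of a
Kantorovich distance, and it is attained by following a suitably perturbed
leader. For $d\ge 1/2$ it equals $1/(2-d)$. For $1-1/\sqrt2\le d\le 1/2$ it
is an explicit series over the orbit of a tent map, and its graph has a dense
set of corners. We also find the exact price of being consistent in bounded
games: it is zero for small $d$, while for $d\ge 1-1/\sqrt2$ the optimal
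regret rises to $2d$. As an application we obtain the exact value of
time-discounted binary prediction, which was known only asymptotically.
\end{abstract}

\section{Introduction}\label{intro}

In prediction with expert advice a learner repeatedly selects one expert from
a fixed pool, possibly at random. Then the gains of all experts are revealed,
and the learner is paid what the selected expert has earned. The regret is the
amount by which the learner's expected cumulative gain falls behind that of
the best expert.

A basic method, due to Hannan~\cite{Han} and to Kalai and Vempala~\cite{KV},
is to follow the perturbed leader (FPL): add noise to the cumulative gains and
select the largest. The usual analysis needs a known bound on the one-step
gains.

V'yugin~\cite{V08} dropped this assumption. Motivated by a pair of opposite
trading strategies, he considered the {\it zero sum game} $G$ in which at step
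$t$ Expert~1 gains an arbitrary real number $s_t$ and Expert~2 gains $-s_t$.
After $T$ steps the better expert has $|s_{1:T}|$, where
$s_{1:T}=s_1+\dots+s_T$. The {\it volume} and the {\it deviation} of the game
are
$$
V_t=|s_1|+\dots+|s_t|,\qquad \Dev(G)=\limsup_{t\to\infty}\frac{|s_t|}{V_t}.
$$
For $\Dev(G)\le\mu\delta/2$ and large $T$, Theorem~5 of~\cite{V08} bounds the
expected cumulative gain of an FPL algorithm by
$$
l_{1:T}\ge(1-\delta)(1-\mu)|s_{1:T}|-(\delta+\mu)V_T .
$$
For deviation $d$ the coefficient of $V_T$ here is at least $2\sqrt{2d}$.
Theorem~4 of~\cite{V08} points to a conflict: an algorithm that does well in
bounded games can lose almost the whole volume in some unbounded game.

This raises two questions. What is the least regret $R(d)$ per unit of volume
that can be guaranteed when the deviation is at most $d$? And how much must be
added to it if the algorithm is also to do well in bounded games?

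Later work gives the order of magnitude. The bounds of V'yugin~\cite{V11} and
the second-order bounds of~\cite{CMS,REGK,OP} imply $R(d)=O(\sqrt d)$. Exact
values for two experts are known for bounded gains, with a fixed
horizon~\cite{Cov}, a geometric horizon~\cite{GPS} or an unknown
horizon~\cite{HLPR}. Geometrically decreasing stakes were treated by
approximate dynamic programming in~\cite{KLW}. The closest work is that of
Andoni and Panigrahy~\cite{AP}. They predict bits when the past is discounted
by the factor $1-1/n$, which amounts to geometrically increasing stakes. They
reduce the problem to a functional inequality and, passing to a differential
equation, obtain the regret $\gamma\sqrt n+O(1)$, where $\gamma=0.9241\dots$.
We use the same inequality, but find its least solution without passing to a
limit.

In Sections~\ref{lower} and~\ref{fpl} we prove that $R(d)$ is the least
Kantorovich distance between a symmetric random variable $Z$ and
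$Z/(1-d)+\varepsilon$, where $\varepsilon$ is an independent fair sign. The
minimizer supplies the perturbation of an optimal FPL algorithm. In
Section~\ref{value} we evaluate this minimum for all $d\ge1-1/\sqrt2$. For
$1-1/\sqrt2\le d\le1/2$ the answer is
$$
R(d)=1-(1-d)\sum_{k\ge1}2^{-k}c_k,\qquad c_0=0,\quad c_{k+1}=|2(1-d)c_k-1|,
$$
and inside this interval $R$ has a corner exactly when the sequence returns to
zero. The proof uses the kneading identity of Milnor and Thurston~\cite{MT}.
A related link between autoregressive chains with $\pm1$ innovations and
piecewise linear maps was found by Vysotsky and Wachtel~\cite{VW} in a problem
on persistence probabilities. Section~\ref{cons} answers the second question.
In Appendix~\ref{disc} we return to the discounted game of~\cite{AP}.

\section{Limits of learning in games of a given deviation}\label{lower}

In this section we bound from below the regret of an arbitrary algorithm.
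All games are {\it non-degenerate}, i.e., $V_t\to\infty$. We put $V_0=0$.

\medskip
{\bf Probabilistic algorithm of choosing an expert}.

\noindent FOR $t=1,2,\dots$

Choose an expert $I_t\in\{1,2\}$ with probabilities determined by
$s_1,\dots,s_{t-1}$. Call $\theta_t=P\{I_t=1\}-P\{I_t=2\}$ the {\it bet}.

Observe $s_t$ and receive the expected gain $l_t=\theta_ts_t$.

\noindent ENDFOR
\medskip

For an algorithm $A$ and for $0<d<1$ define
\begin{equation}\label{def}
\Reg(A,G)=\limsup_{T\to\infty}\frac{|s_{1:T}|-l_{1:T}}{V_T},\qquad
R(d)=\inf_A\sup_{\Dev(G)\le d}\Reg(A,G).
\end{equation}
Throughout, $q=1/(1-d)$ and $\kappa=q-1=qd$. The inequality $|s_t|\le dV_t$ is
equivalent to $|s_t|\le\kappa V_{t-1}$. A step is {\it full} if equality
holds. A full step multiplies the volume by $q$.

Unless stated otherwise, $Z$ is a bounded symmetric random variable. We write
$\hat Z=qZ+\varepsilon$, where $\varepsilon=\pm1$ is an independent fair sign.
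The Kantorovich distance between $Z$ and $\hat Z$ is
$$
K(Z)=\sup\{Ef(\hat Z)-Ef(Z):\ f\mbox{ is 1-Lipschitz}\}.
$$
Taking $f(z)=|z|$ and using $E|\hat Z|\ge qE|Z|$, we get
\begin{equation}\label{mom}
\kappa E|Z|\le K(Z).
\end{equation}
We often use the identity $E|x+Y|=E\max\{|x|,|Y|\}$ for symmetric $Y$.

For $b\ge0$ let $[z]_b$ be the point of $[-b,b]$ nearest to $z$. Consider the
Markov chain $z\mapsto[qz+\varepsilon]_b$. Its absolute value is also a Markov
chain, which from any state is at $b$ after $\lceil b\rceil$ steps with
probability at least $2^{-\lceil b\rceil}$. By Doeblin's criterion the latter
chain has a unique stationary law. So there is a symmetric variable $Z_b$,
unique in law, which is distributed as $[\hat Z_b]_b$. We have
\begin{equation}\label{over}
K(Z_b)=E(|\hat Z_b|-b)_+=E|\hat Z_b|-E|Z_b|,
\end{equation}
since $f(z)-f([z]_b)\le(|z|-b)_+$ for 1-Lipschitz $f$, with equality for
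$f(z)=|z|$.

\begin{theorem}\label{th-low}
The infimum $K_*=\inf_ZK(Z)$ is attained at some $Z_b$. For any algorithm and
any $\rho<K_*$ there is a game, with all steps after the first one full, such
that $l_{1:T}<|s_{1:T}|-\rho V_T$ for infinitely many $T$.
\end{theorem}
{\it Proof}. Define the monotone linear operator
$$
Mu(x)=\frac q2\left(u\Bigl(\frac{x+1}q\Bigr)+u\Bigl(\frac{x-1}q\Bigr)\right).
$$
Up to scaling, $Mu\le u$ is the inequality of~\cite{AP}. For a real $\rho$ put
$$
u_0(x)=|x|-\rho/\kappa,\qquad u_{n+1}=\max\{u_0,Mu_n\}.
$$
By induction the functions $u_n$ are even, convex, 1-Lipschitz and
non-decreasing in $n$. Their limit $u^\rho$ is therefore either finite
everywhere or identically $+\infty$. We need two lemmas.

\begin{lemma}\label{adv}
Let $s$, $V>0$ and $l$ be the current values of $s_{1:t}$, $V_t$ and $l_{1:t}$
for some algorithm. If $l<\kappa Vu^\rho(s/(\kappa V))$, then some finite
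sequence of full steps leads to a moment $T\ge t$ with
$l_{1:T}<|s_{1:T}|-\rho V_T$.
\end{lemma}
{\it Proof}. Put $x=s/(\kappa V)$. Then $l<\kappa Vu_n(x)$ for some $n$. If
$l<\kappa Vu_0(x)$, take $T=t$. Otherwise $n\ge1$ and $l<\kappa VMu_{n-1}(x)$.
The two full steps lead to $V'=qV$ and $x'=(x\pm1)/q$. Averaged over these
steps, the new gain $l'$ equals $l$, and $\kappa V'u_{n-1}(x')$ equals
$\kappa VMu_{n-1}(x)$. Hence one of the steps gives
$l'<\kappa V'u_{n-1}(x')$, and we use induction on $n$. $\triangle$

\medskip
For a function of the form $v(x)=E|x+Z|-\rho/\kappa$ we have
\begin{equation}\label{Mv}
Mv(x)-v(x)=E|x+\hat Z|-E|x+Z|-\rho .
\end{equation}
Together with (\ref{mom}) this shows that
\begin{equation}\label{super}
v\ge u_0,\qquad Mv\le v,\qquad v(0)\le0\qquad\mbox{if }\rho\ge K(Z).
\end{equation}

\begin{lemma}\label{struct}
If $u^\rho$ is finite, then for some $b\ge0$ we have
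$u^\rho(x)=E|x+Z_b|-\rho/\kappa$ and $K(Z_b)\le\rho$.
\end{lemma}
{\it Proof}. The function $u=u^\rho$ is even, convex and 1-Lipschitz, and
$u=\max\{u_0,Mu\}$. Since $u\ge u_0$, its right derivative $u'$ increases from
$-1$ to $1$. So $(1+u')/2$ is the distribution function of a symmetric
variable $Z$, not yet known to be bounded. Differentiating $Mu$, we see that
$(1+(Mu)')/2$ is the distribution function of $\hat Z$.

The difference $u-u_0$ is nonnegative and non-increasing on $[0,\infty)$.
Suppose that it has no zero. Then $u=Mu$, so $Z$ and $\hat Z$ have the same
law. Its characteristic function satisfies $\phi(y)=\phi(qy)\cos y$. Hence
$|\phi(y)|\ge|\phi(y/q^n)|\to1$ for every $y$, which contradicts
$\phi(\pi/2)=0$.

Let $b\ge0$ be the first zero of $u-u_0$. Then $u=u_0$ for $|x|\ge b$ and
$u=Mu$ for $|x|<b$. In terms of distribution functions, $Z$ is distributed as
$[\hat Z]_b$. Thus $Z=Z_b$. The functions $u$ and $E|x+Z_b|-\rho/\kappa$ have
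the same derivative and agree at $b$, so they coincide. By (\ref{Mv}), the
inequality $Mu(b)\le u(b)$ reads $E\max\{b,|\hat Z_b|\}-b\le\rho$. By
(\ref{over}) this is $K(Z_b)\le\rho$. $\triangle$

\medskip
We finish the proof of the theorem. If $\rho<K_*$, then $u^\rho\equiv+\infty$
by Lemma~\ref{struct}. Start with $s_1=1$ and then alternate one full step
with an application of Lemma~\ref{adv}. This gives the required game.

If $\rho>K_*$, choose $Z$ with $K(Z)\le\rho$. By (\ref{super}) and induction,
$u_n\le v$, so $u_n(0)\le0$. For fixed $n$ the number $u_n(0)$ is continuous
in $\rho$, so $u_n(0)\le0$ also for $\rho=K_*$. Hence $u^{K_*}$ is finite, and
Lemma~\ref{struct} gives a minimizer $Z_b$. $\triangle$

\section{Minimax optimal algorithm of following the perturbed leader}
\label{fpl}

We now show that the bound of Theorem~\ref{th-low} is attained. As
in~\cite{V08,V11}, the size of the perturbation grows with the volume of the
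game. Its law is built from $Z$.

\medskip
{\bf Algorithm FPL$(Z)$}.

\noindent FOR $t=1,2,\dots$

Draw $\xi_t$ distributed as $qZ+\eta$, where $\eta$ is uniform on $[-1,1]$ and
independent of $Z$.

Follow Expert~1 if $s_{1:t-1}+\kappa V_{t-1}\xi_t>0$, and Expert~2 otherwise.

\noindent ENDFOR
\medskip

Let $e_t=(|s_t|-\kappa V_{t-1})_+$ be the excess of step $t$ over a full step.

\begin{theorem}\label{th-up}
In any game and for all $T$, the algorithm {\rm FPL}$(Z)$ satisfies
$$
l_{1:T}\ge|s_{1:T}|-K(Z)V_T-2e_{1:T}.
$$
If $\Dev(G)\le d$, then $e_{1:T}=o(V_T)$.
\end{theorem}
{\it Proof}. For $\rho\ge K(Z)$ and $V\ge0$ put
\begin{equation}\label{U}
U(s,V)=E|s+\kappa VZ|-\rho V .
\end{equation}
This function is jointly convex and 1-Lipschitz in $s$. By (\ref{mom}) it is
non-increasing in $V$. Thus $|s|-\rho V\le U(s,V)\le|s|$. We claim that the
bet $\theta$ of FPL$(Z)$ at $(s,V)$ satisfies, for all real $a$,
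\begin{equation}\label{step}
U(s+a,V+|a|)\le U(s,V)+\theta a+2(|a|-\kappa V)_+ .
\end{equation}
Let $V>0$ and $U_\pm=U(s\pm\kappa V,qV)$. Integration over $\eta$ gives
$$
\theta=E\sgn(s+\kappa V(qZ+\eta))=\frac{U_+-U_-}{2\kappa V}.
$$
By the definition of $K(Z)$,
$$
\frac{U_++U_-}2=E|s+\kappa V\hat Z|-\rho qV
\le E|s+\kappa VZ|+\kappa V\rho-\rho qV=U(s,V).
$$
So (\ref{step}) holds for $a=\pm\kappa V$. It is trivial for $a=0$, and by
convexity it holds for $|a|\le\kappa V$. The last statement is also true if
$V=0$. When $|a|$ grows beyond $\kappa V$, the left side grows at rate at most
$1$, and $\theta a$ falls at rate at most $1$. This proves (\ref{step}).
Summing it over the steps with $\rho=K(Z)$ and $U(0,0)=0$, we get the first
assertion.

If $\Dev(G)\le d$ and $\delta>0$, then $|s_t|\le(\kappa+\delta)V_{t-1}$ for
large $t$. For these $t$ we have $e_t\le\delta|s_t|/\kappa$, and the second
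assertion follows. $\triangle$

\begin{corollary}\label{main}
For every $0<d<1$,
\begin{equation}\label{var}
R(d)=\min_ZK(Z)=\min_{b\ge0}E(|qZ_b+\varepsilon|-b)_+ .
\end{equation}
The infimum in (\ref{def}) is attained by {\rm FPL}$(Z)$ for any minimizer
$Z$. The function $R$ is non-decreasing and continuous.
\end{corollary}
{\it Proof}. Monotonicity is clear from (\ref{def}). After
Theorems~\ref{th-low} and~\ref{th-up}, only continuity remains. Replacing $q$
by $q'$ changes $K(Z)$ by at most $|q-q'|E|Z|$. Since $K(0)=1$, every
minimizer has $E|Z|\le1/\kappa$ by (\ref{mom}). $\triangle$

\medskip
{\bf Remark}. If $b\ge1/\kappa$, then $Z_b=\pm b$ and $K(Z_b)=\kappa b\ge1$.
So it suffices to consider $|Z|\le1/\kappa$. Rounding $Z$ symmetrically to a
grid of mesh $\delta$ changes $K(Z)$ by at most $(q+1)\delta$, and on a finite
grid the minimization of $K$ is a linear program. Thus $R(d)$ can be computed
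to any accuracy. Note also that the regret against two arbitrary experts with
gains $s^1_t,s^2_t$ equals the regret in the zero sum game with
$s_t=(s^1_t-s^2_t)/2$.

\section{The value of the game and the tent map}\label{value}

Put $d_0=1-1/\sqrt2=0.2928\dots$. For $1\le\beta<2$ consider the tent map
$g(z)=|\beta z-1|$ of $[0,1]$ and the orbit $c_k=c_k(\beta)=g^k(0)$. Call
$\beta$ {\it periodic} if $c_p=0$ for some $p\ge1$.

\begin{theorem}\label{th-tent}
{\rm (i)} If $1/2\le d<1$, then $R(d)=1/(2-d)$.

{\rm (ii)} If $d_0\le d\le1/2$ and $\beta=2(1-d)$, then
\begin{equation}\label{tent}
R(d)=1-(1-d)\sum_{k\ge1}2^{-k}c_k(\beta).
\end{equation}

{\rm (iii)} The function $R$ fails to be differentiable at $d\in(d_0,1/2)$ if
and only if $2(1-d)$ is periodic. Such $d$ are dense in $(d_0,1/2)$.
\end{theorem}
For example, $R(d_0)=1/2$ and $R(1/2)=2/3$. If $\beta^2$ is the golden ratio,
then $c_6=0$; this gives a corner at $d\approx0.3640$, where
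$R\approx0.5575$.\footnote{For $d<d_0$ we have no expression more explicit
than (\ref{var}), and we do not know whether $R$ has corners there.}

\medskip\noindent
{\it Proof}. Given $Z$, put $w(x)=E|x+Z|-|x|=E(|Z|-|x|)_+$. This function is
even and nonnegative. Since $M$ maps $|x|$ to $\max\{|x|,1\}$, we have
\begin{equation}\label{dual}
Mw(x)-w(x)+(1-|x|)_+=E\max\{|x|,|\hat Z|\}-E\max\{|x|,|Z|\}\le K(Z).
\end{equation}
By (\ref{over}), equality holds in (\ref{dual}) if $Z=Z_b$ and $|x|\le b$.

To prove (i), take $x=1/(q+1)$. Then $(x-1)/q=-x$. As $q\ge2$, we get
$Mw(x)\ge w(x)$, so $K(Z)\ge1-x=1/(2-d)$ for all $Z$. Conversely, if
$Z=\pm x$, then $|\hat Z|$ equals $x$ or $2-x$ with equal probabilities. So
$Z=Z_x$, and for every $d$
\begin{equation}\label{two}
E|\hat Z|=1,\qquad K(Z)=\frac1{2-d}\qquad\mbox{for }Z=\pm\frac1{q+1}.
\end{equation}

For (ii) and (iii) we need some facts on the tent map. The iterate $g^k$ is
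piecewise linear with slopes $\pm\beta^k$. Let $\sigma_k(z)$ be the sign of
its slope at $z\in(0,1)$. We ignore the countably many points where some
iterate has a break. Put
$$
a_k=\sigma_k(0+),\qquad Q(y)=\sum_{k\ge0}a_ky^k .
$$
Then $a_0=1$, and $a_{k+1}=a_k\sgn(\beta c_k-1)$ whenever $c_{k+1}\ne0$. In
all cases $a_{k+1}c_{k+1}=a_k(\beta c_k-1)$, so by induction
\begin{equation}\label{cn}
a_nc_n=-\beta^{n-1}\sum_{k<n}a_k\beta^{-k}.
\end{equation}
The next lemma belongs to kneading theory~\cite{MT}. We prove it in the form
needed here.

\begin{lemma}\label{knead}
Periodic $\beta$ are dense in $(1,2)$. For each of them there is $c>0$ such
that, for $0\le y<1/\beta$, we have $Q(y)\ge c(1-\beta y)$ and the function
$z\mapsto\sum_k\sigma_k(z)y^k$ is non-decreasing.
\end{lemma}
{\it Proof}. On an interval without periodic $\beta$ all the signs $a_k$ are
constant by continuity. By (\ref{cn}), $Q(1/\beta)=0$ on this interval. This
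is impossible for a power series with $a_0=1$.

Let $\beta$ be periodic. For $j\ge1$ let $\Gamma_j$ be the set of $z\in(0,1)$
whose orbit first hits $0$ at time $j$, and let $N_j(z)$ be the number of
points of $\Gamma_j$ in $(0,z)$. The breaks of $g^j$ are the points of
$\Gamma_1\cup\dots\cup\Gamma_j$. So each linear piece of $g^j$ is mapped onto
an interval whose ends are distinct points of the finite set $\{c_k\}$. Its
length is therefore at least a constant times $\beta^{-j}$. Hence
$N_j(1)=O(\beta^j)$.

Near $z\in\Gamma_j$ we have $g^j(z')=\beta^j|z'-z|$. Thus for $k\ge j$ the
function $\sigma_k$ jumps at $z$ from $-a_{k-j}$ to $a_{k-j}$. Adding up the
jumps, we obtain for $0\le y<1/\beta$
$$
\sum_{k\ge0}\sigma_k(z)y^k=Q(y)\Bigl(1+2\sum_{j\ge1}N_j(z)y^j\Bigr).
$$
The map $g$ sends $0$ to $1$ with negative slope, so $\sigma_k(1-)=-a_{k+1}$.
Letting $z\to1$ and multiplying by $y$, we get
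$$
Q(y)\Bigl(1+y+2y\sum_{j\ge1}N_j(1)y^j\Bigr)=1 .
$$
The second identity gives $Q(y)\ge c(1-\beta y)>0$, and then the first gives
monotonicity. $\triangle$

\medskip
We prove (ii). Both sides of (\ref{tent}) are continuous in $d$. So we may
assume that $\beta=2/q$ is periodic and $1<\beta<\sqrt2$. Then $1/q<1/\beta$.
By Lemma~\ref{knead} the function
$$
H(z)=\sum_{k\ge0}q^{-k-1}\sigma_k(z)
$$
is non-decreasing, from $H(0+)=Q(1/q)/q>0$ to $b:=H(1-)=1-Q(1/q)<1$. By the
chain rule,
\begin{equation}\label{conj}
qH(z)=1+\sgn(\beta z-1)H(g(z)).
\end{equation}
Let $X=H(\zeta)$, where $\zeta$ is uniform on $(0,1)$. Then $0<X\le b<1$.
Substitute (\ref{conj}) into $Ew(X)$ and change the variable to $y=g(z)$ on
each branch of $g$:
$$
Ew(X)=\frac1\beta\int_0^1w\Bigl(\frac{1-H(y)}q\Bigr)dy
+\frac1\beta\int_0^{\beta-1}w\Bigl(\frac{1+H(y)}q\Bigr)dy .
$$
Since $w$ is even and $1/\beta=q/2$, it follows that
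\begin{equation}\label{slack}
E\,Mw(X)-Ew(X)=\frac1\beta\int_{\beta-1}^1w\Bigl(\frac{1+H(y)}q\Bigr)dy\ge0 .
\end{equation}
Averaging (\ref{dual}) over $x=X$, we get $K(Z)\ge1-EX$ for every $Z$.

Now let $Z=Z_b$. Letting $z\to1$ in (\ref{conj}) gives
$qb=1+H((\beta-1)-)$. As $H$ is monotone, the argument of $w$ in the integral
(\ref{slack}) is at least $b$, so the integral vanishes. Equality also holds
in (\ref{dual}) at $x=X$. Hence $R(d)=K(Z_b)=1-EX$. Finally,
$\int_0^1\sigma_k(z)dz=\beta^{-k}(g^k(1)-g^k(0))$ and $q\beta=2$, so
$$
EX=\frac1q\sum_{k\ge0}2^{-k}(c_{k+1}-c_k)=(1-d)\sum_{k\ge1}2^{-k}c_k .
$$

We prove (iii). Each $c_k(\beta)$ is continuous and piecewise polynomial, and
$|c'_{k+1}|\le\beta|c'_k|+1$. Its Lipschitz constant on $[1,\sqrt2]$ is
therefore $O(2^{k/2})$. Hence the one-sided derivatives of
$S(\beta)=\sum_k2^{-k}c_k(\beta)$ exist and can be computed term by term. If
$\beta_0$ is not periodic, each $c_k$ is a polynomial near $\beta_0$, so $S$
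is differentiable at $\beta_0$.

Let $\beta_0\in(1,\sqrt2)$ have least period $p$, and let $a_k$ and $Q$ refer
to $\beta_0$. The map $g^p$ fixes $0$ and increases near it, so $a_{k+p}=a_k$.
Thus
$$
Q_p(y):=\sum_{k<p}a_ky^k=(1-y^p)Q(y).
$$
By (\ref{cn}), $Q_p(1/\beta_0)=0$. By Lemma~\ref{knead} this zero is simple,
and $Q_p>0$ on $[0,1/\beta_0)$.

Put $J_k=c'_k(\beta_0+)-c'_k(\beta_0-)$. The signs $a_0,\dots,a_{p-1}$ do not
change near $\beta_0$, so there $c_p(\beta)=\beta^{p-1}|Q_p(1/\beta)|$ by
(\ref{cn}). Hence $J_p>0$. For every $m\ge0$ the nonnegative function $c_{mp}$
vanishes at $\beta_0$, so $J_{mp}\ge0$. For $0\le k<p-1$ we have
$c_{mp+k+1}=(a_{k+1}/a_k)(\beta c_{mp+k}-1)$ near $\beta_0$. Therefore
$J_{mp+k}=a_k\beta_0^kJ_{mp}$ for $0\le k<p$. Since $\beta_0/2<1/\beta_0$,
$$
S'(\beta_0+)-S'(\beta_0-)=Q_p(\beta_0/2)\sum_{m\ge0}2^{-mp}J_{mp}>0 .
$$
So $R=1-\beta S/2$ has a corner. Density follows from Lemma~\ref{knead}.
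$\triangle$

\medskip
We turn to small deviations. Dawson's function
$D(y)=e^{-y^2}\int_0^ye^{r^2}dr$ satisfies $D'+2yD=1$. Let
$\gamma=0.9241\dots$ be the least positive zero of $D'$; then
$2\gamma D(\gamma)=1$. The leading constant in the next proposition is that
of~\cite{AP}. Formula (\ref{var}) gives an error term that is smaller by a
factor $\sqrt d$.

\begin{proposition}\label{small}
$R(d)=\gamma\sqrt d+O(d^{3/2})$ as $d\to0$.
\end{proposition}
{\it Proof}. Let $\Phi$ be an even function with $\Phi'=2\gamma D$ on
$[-\gamma,\gamma]$ and $\Phi'(y)=\sgn y$ outside. It is convex and
1-Lipschitz, $\Phi''$ is Lipschitz, and $\frac12\Phi''+y\Phi'=\gamma$ on
$[-\gamma,\gamma]$. Its fourth derivative is a bounded function plus atoms of
mass $2$ at $\pm\gamma$. By Taylor's formula,
$$
E\Phi(a+h\varepsilon)=\Phi(a)+\frac{h^2}2\Phi''(a)
+\frac1{12}\int(h-|y-a|)_+^3\,\Phi^{(4)}(dy).
$$
Put $h=\sqrt\kappa$, $b=\gamma/h$ and $f(z)=\Phi(hz)/h$. For $|z|\le b$ apply
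this formula with $a=(1+h^2)hz$ and expand around $hz$. We obtain, uniformly
in $z$,
\begin{equation}\label{taylor}
Ef(qz+\varepsilon)-f(z)=\gamma h+O(h^3)+r(z),
\end{equation}
where $r$ is the contribution of the atoms. It satisfies $0\le r(z)\le h^2$,
and $r(z)=0$ unless $q|z|>b-1$. For $|z|>b$ the left side of (\ref{taylor}) is
at least $f(qz)-f(z)=\kappa|z|\ge\gamma h$, by convexity. Since $f$ is
1-Lipschitz, $K(Z)\ge\gamma h-O(h^3)$ for all $Z$.

The slope of $f$ is $\pm1$ outside $[-b,b]$, so
$K(Z_b)=Ef(\hat Z_b)-Ef(Z_b)$. Run the stationary chain for two steps. From a
state with $q|z|>b-1$, with probability at least $1/4$ the first step ends at
$\pm b$ and the second overshoots by at least $1$. By (\ref{over}),
$P\{q|Z_b|>b-1\}\le4K(Z_b)$. Now (\ref{taylor}) gives
$K(Z_b)\le\gamma h+O(h^3)+4h^2K(Z_b)$. It remains to note that
$h=\sqrt d+O(d^{3/2})$. $\triangle$

\section{Algorithms that are consistent in bounded games}\label{cons}

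Call an algorithm $A$ {\it consistent} if $\Reg(A,G)\le0$ in every game with
$\sup_t|s_t|<\infty$. Define $R_c(d)$ as in (\ref{def}), with the infimum
taken over consistent algorithms only. The next theorem measures the conflict
between bounded and unbounded games noted in~\cite{V08}.

We use one known result (see~\cite{OP}, for the decision set $[-1,1]$). There
are an algorithm $B$ and an absolute constant $C$ such that, for all real
sequences and all $T$,
\begin{equation}\label{B}
|s_{1:T}|-l_{1:T}\le C\Bigl(\sum_{t\le T}s_t^2\Bigr)^{1/2}.
\end{equation}

\begin{theorem}\label{th-cons}
For every $0<d<1$,
\begin{equation}\label{Rc}
R_c(d)=\inf_Z\max\{K(Z),\ d(1+E|\hat Z|)\}.
\end{equation}
\end{theorem}
{\it Proof}. We begin with the lower bound. As in~\cite{V08}, the adversary
waits until the algorithm trusts one expert and then makes a large step
against that expert.

Let $\rho$ be less than the right side of (\ref{Rc}). Then
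$qu^\rho(-1/q)=Mu^\rho(0)>-1$. Indeed, otherwise Lemma~\ref{struct} would give
a $Z$ with $K(Z)\le\rho$ and $E|\hat Z|-\rho/d\le-1$, contrary to the choice
of $\rho$. For $0<\delta<1$ call a moment {\it exposed} if the current values
satisfy $|s|\le\delta V$ and $l\le\delta V$, and the next bet is at least
$1-\delta$. After the step $-\kappa V$ from such a moment,
$$
l'\le-(1-\delta)\kappa V+\delta V,\qquad
\kappa V'u^\rho\Bigl(\frac{s'}{\kappa V'}\Bigr)
\ge\kappa Vqu^\rho(-1/q)-\delta V .
$$
Fix $\delta$ so small that these inequalities imply the hypothesis of
Lemma~\ref{adv}.

We show that from any history a consistent algorithm can be led to an exposed
moment by steps $\pm1$. Put $\alpha=\delta^2/12$ and alternate two phases.

In the first phase choose $s_t=\pm1$ with $\theta_ts_t\le0$, so that $l$ does
not increase. If this went on forever, consistency would give $|s|/V\to0$. So
we can stop when $|s|\le\alpha V$, $l\le\alpha V$ and $\alpha V\ge1$.

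In the second phase make $n=\lfloor\delta V/2\rfloor$ steps $+1$, where $V$ is
the volume at its start. During this phase $|s|$ and $l$ stay below
$\delta V$. If no moment is exposed, then all the bets are less than
$1-\delta$. At the end the regret is then at least
$\delta n-2\alpha V\ge\delta^2V/4$, and the volume is at most $2V$. If this
happened every time, we would get a bounded game with $\Reg\ge\delta^2/8$.
Hence an exposed moment occurs.

Now repeat forever: reach an exposed moment, make the step $-\kappa V$, and
apply Lemma~\ref{adv}. This game has deviation $d$ and $\Reg\ge\rho$.

\smallskip
For the upper bound fix $Z$, let $\rho$ be the maximum in (\ref{Rc}), and
define $U$ by (\ref{U}). Then $U(0,V)\le0$ and
$U(\pm\kappa V,qV)=\kappa VE|\hat Z|-\rho qV\le-\kappa V$. By convexity,
$U(a,V+|a|)\le-|a|$ for $|a|\le\kappa V$. Since $U$ is 1-Lipschitz in $s$ and
non-increasing in $V$, for all $s$ and $a$ we get
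\begin{equation}\label{safe}
U(s+a,V+|a|)\le|s|-|a|+2(|a|-\kappa V)_+ .
\end{equation}
Thus an algorithm with almost no regret can afford one step with an arbitrary
bet.

Fix an integer $m\ge4$. Call step $t$ {\it large} if $|s_t|>V_t/m^2$. For
$j=1,\dots,m$ call step $t$ {\it $j$-calm} if some earlier step is large and
$V_{t-1}\ge m^jV_\tau$, where $\tau$ is the last large step before $t$. In a
maximal run of consecutive $j$-calm steps only the last step can be large. The
algorithm $A_j$ follows a fresh copy of $B$ in each such run, and follows
FPL$(Z)$ at all other steps. Let $A$ make the average of the bets of
$A_1,\dots,A_m$.

In a bounded game there are finitely many large steps. So each $A_j$
eventually follows a single copy of $B$, and $A$ is consistent by (\ref{B}).

In an arbitrary game put $\Delta^j_T=U(s_{1:T},V_T)-l^j_{1:T}-2e_{1:T}$, where
$l^j$ is the gain of $A_j$. By (\ref{step}) this quantity can increase only at
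$j$-calm steps. If there are none up to $T$, then $\Delta^j_T\le0$. Otherwise
let $t\le T$ be the last one, and let its run begin at step $t_j+1$. The steps
$t_j+1,\dots,t-1$ are not large, so the sum of their squares is at most
$V_T^2/m^2$. By (\ref{B}),
$$
|s_{1:t-1}|-l^j_{1:t-1}\le2V_{t_j}+CV_T/m .
$$
By (\ref{safe}) and $l^j_t\ge-|s_t|$, we conclude that
$\Delta^j_T\le\Delta^j_t\le2V_{t_j}+CV_T/m$.

Let $\tau_j$ be the last large step before this run. Step $t_j$ is neither
large nor $j$-calm, so $m^jV_{\tau_j}\le V_{t_j}<2m^jV_{\tau_j}$. If
$\tau_i=\tau_j$ and $i>j$, this gives $V_{t_i}\ge2V_{t_j}$. If
$\tau_i>\tau_j$, then $\tau_i>t_j$ and $V_{t_i}\ge mV_{t_j}$. So any two of
the numbers $V_{t_j}$ differ by a factor of at least $2$, and their sum is at
most $2V_T$. Averaging over $j$, we find that $A$ satisfies
$$
l_{1:T}\ge|s_{1:T}|-\Bigl(\rho+\frac{4+C}m\Bigr)V_T-2e_{1:T}.
$$
If $\Dev(G)\le d$, then $e_{1:T}=o(V_T)$. Since $m$ is arbitrary,
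$R_c(d)\le\rho$. $\triangle$

\begin{corollary}\label{price}
{\rm (i)} $R_c(d)\ge2d$ for all $d$, with equality for $d\ge d_0$.

{\rm (ii)} $R_c(d)>R(d)$ for $d>1/4$.

{\rm (iii)} $R_c(d)=R(d)$ for all sufficiently small $d$.
\end{corollary}
{\it Proof}. By Jensen's inequality $E|\hat Z|\ge1$, so $R_c(d)\ge2d$. For
$d\ge d_0$ we have $1/(2-d)\le2d$, and (\ref{two}) gives equality. This proves
(i). For $d>d_0$ we have $R(d)\le1/(2-d)<2d$, and for $1/4<d\le d_0$ we have
$R(d)\le R(d_0)=1/2<2d$. This proves (ii).

For (iii) let $Z=Z_b$ be a minimizer in (\ref{var}) and $R=R(d)$. By
(\ref{over}), $E|\hat Z|=E|Z|+R$. So the required inequality
$d(1+E|\hat Z|)\le R$ is equivalent to $R/\kappa-E|Z|\ge1$. Let
$v(x)=E|x+Z|-R/\kappa$, and let $\varepsilon_k$ be fair signs, independent of
each other and of $Z$. By (\ref{super}),
$$
q^nEv\Bigl(\sum_{k=1}^nq^{-k}\varepsilon_k\Bigr)=M^nv(0)\le v(0)\le0 .
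$$
Put $Y=\sum_{k\ge1}q^{-k}\varepsilon_k$. Dividing by $q^n$ and letting
$n\to\infty$, we get $E\max\{|Y|,|Z|\}\le R/\kappa$. By Jensen's inequality
and (\ref{mom}),
$$
R/\kappa-E|Z|\ge E(|Y|-|Z|)_+\ge E(|Y|-R/\kappa)_+ .
$$
As $d\to0$, the law of $\sqrt\kappa\,Y$ tends to the centered normal law with
variance $1/2$, and $R/\sqrt\kappa\to\gamma$ by Proposition~\ref{small}. So
the right side tends to infinity. $\triangle$

\medskip
In particular, for $d>1/4$ no algorithm with a bound of the form (\ref{B}) is
minimax optimal, whatever the constant $C$.

\appendix

\section{Time-discounted prediction of binary sequences}\label{disc}

Andoni and Panigrahy~\cite{AP} consider the following game with a discount
factor $\lambda=1-1/n$, where $n>1$.

\medskip
\noindent FOR $t=1,2,\dots$

The learner announces a bet $\theta_t\in[-1,1]$.

The adversary announces a bit $\omega_t\in\{-1,1\}$.

\noindent ENDFOR
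\medskip

The value of this game is the least bound that the learner can guarantee, for
all $T$ and all sequences, on the discounted regret
$$
\Bigl|\sum_{t\le T}\lambda^{T-t}\omega_t\Bigr|
-\sum_{t\le T}\lambda^{T-t}\theta_t\omega_t .
$$

\begin{corollary}
The value of the discounted game is exactly $nR(1/n)$. It equals
$2/(1+\lambda)\cdot n/2$ for $\lambda\le1/2$, it equals
$n-(n-1)\sum_{k\ge1}2^{-k}c_k(2\lambda)$ for $1/2\le\lambda\le1/\sqrt2$, and
it is $\gamma\sqrt n+O(n^{-1/2})$ as $n\to\infty$.
\end{corollary}
{\it Proof}. Take $d=1/n$, so that $q=1/\lambda$, and put $s_t=q^t\omega_t$.
Let the volume start from $V_0=n$; neither Lemma~\ref{adv} nor (\ref{step})
depends on the initial volume. Then $V_t=nq^t$, every step is full, and the
discounted regret equals $n(|s_{1:T}|-l_{1:T})/V_T$. For an optimal $Z$,
summing (\ref{step}) and using $U(0,V_0)\le0$ bounds it by $nR(d)$ at all
times. For $\rho<R(d)$ we have $u^\rho\equiv+\infty$, and by Lemma~\ref{adv}
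the adversary can make it exceed $n\rho$. The formulas follow from
Theorem~\ref{th-tent} and Proposition~\ref{small}. $\triangle$

\medskip
For example, the value is $4/3$ for $n=2$ and approximately $1.5986$ for
$n=3$.

\end{document}
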